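# INTERSECTIONS OF DYNAMIC KNAPSACK SETS AND CAPACITATED LOT-SIZING WITH WAGNER-WHITIN COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasible region of single-item capacitated lot-sizing with Wagner-Whitin costs is an intersection of dynamic knapsack sets, one for each stock variable. We study the bound obtained from all valid inequalities that contain at most $k$ stock variables, with no restriction on the set-up variables. Costs are nonnegative.

We construct instances on which, for large $k$, the optimal value exceeds this bound by a factor of at least $1+2^{-8\sqrt{\log_2 k}}$. So no number of stock variables polynomial in $1/\epsilon$ guarantees a factor $1+\epsilon$.

We then show that $\exp(O(\epsilon^{-11}))$ stock variables do guarantee this factor, for all horizons and capacities. For integer demands and capacities with total demand $\Delta\ge2$, a number polynomial in $1/\epsilon$ and linear in $\log\Delta$ suffices. Among bounds polynomial in $1/\epsilon$, the exponent of $\log\Delta$ is best possible.

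**Keywords:** Lot-sizing, dynamic knapsack sets, sparse valid inequalities, integrality gap, Wagner-Whitin costs.

## 1 Introduction

The subject of this paper is the set

$$X^{WW}=\Big\{(y,s)\in B^n\times R^n_+:\ s_t+\sum_{j=i}^t a_jy_j\ge\sum_{j=i}^t d_j\ \text{ for } 1\le i\le t\le n\Big\},$$

where $B=\{0,1\}$ and $a,d\in R^n_+$. It models lot-sizing with capacities $a_t$, demands $d_t$, set-ups $y_t$ and Wagner-Whitin costs. The periods $N=\{1,\dots,n\}$ are numbered backwards in time, and $s_t$ is the stock entering period $t$. Words such as "before" and "after" refer to this numbering. We write $\Delta=\sum_t d_t$.

The constraints containing $s_t$ define a *dynamic knapsack set* $X^t\subseteq B^n\times R^n_+$. Loparic, Marchand and Wolsey [7] introduced these sets. They observed that in small instances almost every facet of $\mathrm{conv}(X^{WW})$ comes from a single $X^t$, and they exhibited one facet with two stock variables. To see how far their approach can be taken, define

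$$P^k=\bigcap_{K\subseteq N,\ |K|\le k}\mathrm{conv}\Big(\bigcap_{t\in K}X^t\Big).$$

This polyhedron is described by all valid inequalities for $X^{WW}$ that contain at most $k$ stock variables. Every dynamic knapsack inequality for the sets $X^t$, however it is lifted, is already valid for $P^1$.

For costs $f,h\ge0$, let $z$ and $z^k$ be the minima of $fy+hs$ over $X^{WW}$ and $P^k$. Let $\rho_k$ be the least $\rho$ such that $z\le\rho z^k$ for all instances. We prove that, for large $k$,

$$1+2^{-8\sqrt{\log_2k}}\ \le\ \rho_k\ \le\ 1+O\big((\log k)^{-1/11}\big).$$

With constant capacities, $P^1=\mathrm{conv}(X^{WW})$ [8]. Mixing set relaxations also solve the problem when capacities and set-up costs are suitably monotone [9]. For arbitrary capacities there is a fully polynomial approximation scheme [5], but it says nothing about $P^k$. Formulations strengthened by covering inequalities give a factor 2 for one item [2] and 10 for several [6]. Our $P^k$ is a sparse closure in the sense of Dey, Molinaro and Wang [4], whose theorem on covering problems gives $z\le\lceil n/k\rceil z^k$. We know of no earlier proof that $\rho_k\to1$, and of no earlier limit on the speed of convergence.

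Section 2 describes $P^k$ in terms of random set-up vectors and gives a first example. Section 3 contains the lower bound, and Section 4 the upper bounds. Three lemmas are proved in the appendices.

## 2 Valid Inequalities with Few Stock Variables

We write $(p,q]=\{p+1,\dots,q\}$ and $f(S)=\sum_{j\in S}f_j$, and we identify a set of periods with its incidence vector. The expectation of $X$ times the indicator of $A$ is $\mathbb E[X;A]$. Probability spaces are taken to be atomless.

The smallest stocks feasible for $y\in B^n$ are given by $\sigma_0=0$ and

$$\sigma_t(y)=\max\{0,\ \sigma_{t-1}(y)+d_t-a_ty_t\}.$$

They never exceed $\Delta$. Unrolling the recursion gives the following.

**Observation 1** *Start the recursion with stock $x\ge0$ at $p$, and let $g_t=\sum_{j\in(p,t]}(a_jy_j-d_j)$. The stock at $v$ is*

$$\max\Big\{x-g_v,\ \max_{p\le t\le v}(g_t-g_v)\Big\}.$$

*It is nondecreasing in $x$ and nonincreasing in $y$. Cancelling set-ups raises it by at most their total capacity.*

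Given $(y^*,s^*)$, a *$K$-witness* is a random $y\in B^n$ with $\mathbb Ey=y^*$ and $\mathbb E\sigma_t(y)\le s^*_t$ for $t\in K$. Reading convex combinations as distributions, we obtain:

**Observation 2** *For $k\ge1$, $(y^*,s^*)\in P^k$ if and only if there is a $K$-witness for every $K$ with $|K|\le k$. If $y^*\in[0,1]^n$, it suffices to have $\mathbb Ey\le y^*$, since set-ups can be added.*

In [7] cuts are judged by the share of the duality gap that they close. This share can tend to zero even with $k$ proportional to $n$.

**Example 1** Let $k<m$, $n=2m+1$, and let $M\ge2$ be an integer. For $i\le m$, the pair of periods $2i-1,2i$ has capacities $M^i$, with $d_{2i-1}=M^i$ and $h_{2i}=M^{-i}$. Add one unit to $d_1$. Take $a_n=\Delta$, $h_n=m+1$ and all $f_j=1$. The remaining data are zero.

Each pair costs at least 1 in the linear relaxation, so its value is $z^{LP}\ge m$. An integer solution with $s_n=0$ needs $y_n=1$ or two set-ups in some pair. It follows that $z=m+1$.

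Let $y^*_j=1/2$ for $j<n$ and $y^*_n=1/(m-k+1)$. Let $s^*_{2i}=2M^{i-1}$, $s^*_n=0$, and $s^*_t=\Delta$ otherwise. Given $K$ with $|K|\le k$, select $m-k$ pairs with $2i\notin K$, and use $m-k+1$ equally likely scenarios. In one, the selected pairs have no set-up and $y_n=1$. In each of the others, a different selected pair has two set-ups and $y_n=0$. All pairs not mentioned get one set-up, chosen uniformly. This is a $K$-witness, so for large $M$

$$\frac{z^k-z^{LP}}{z-z^{LP}}\le z^k-m\le\frac1{m-k+1}+\frac{2m}M .$$

In this example $z/z^k$ is only $1+O(1/k)$. We now obtain a ratio that tends to one more slowly than any power of $k$.

## 3 A Lower Bound

### 3.1 The Instances

Fix an even integer $r\ge2$ and an integer $H\ge1$. Put

$$\nu=r^H,\qquad m=\frac1{5rH},\qquad \delta=\frac m{7r},\qquad M=\frac{14}\delta=490r^2H,\qquad Q_\ell=(18r-17)^\ell .$$

The horizon is a sequence of *slots* $g=1,\dots,\Gamma$. Slot $g$ has size $u_g=M^{\Gamma-g}$, and $u_{\Gamma+1}=0$. A slot consists of some jobs followed by one drain.

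- A *job* of size $a$ is a period with demand and capacity $a$. It is *skipped* if it has no set-up.
- The *drain* of slot $g$ is a period with no demand, capacity $u_g-u_{g+1}$ and no set-up cost. We may assume that it is always set up.

Within slot $g$, call $u_g$ minus the current stock the *room*. It starts at $u_1$. Skipping a job reduces it by the size of the job. Passing to slot $g+1$ replaces it by its minimum with $u_{g+1}$. Hence $\sigma_n=0$ if and only if the room never becomes negative.

A *block* of height 0, or *leaf*, is a slot without jobs. A block of height $\ell\ge1$ consists of slots $o_{r-1},\dots,o_1$, in this order, followed by $r$ blocks of height $\ell-1$, its children $1,\dots,r$. Let $w_i$ be the size of the first slot of child $i$, and $w_{r+1}$ the size of the slot following the block. With $Q=Q_{\ell-1}$, slot $o_i$ holds one long job and six short ones:

| job | copies | size | set-up cost |
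|---|---|---|---|
| long | 1 | $u_{o_i}-6w_i-w_{i+1}$ | $(18i-6)Q$ |
| type 2 | 3 | $2w_i$ | $2Q$ |
| type 3 | 2 | $3w_i$ | $3Q$ |
| type 4 | 1 | $4w_i+w_{i+1}-w_{i+2}$ | $5Q$ |

The instance is one block of height $H$. It has $\nu$ leaves and $\nu-1$ other slots, so $n=9\nu-8$ and $\Delta\le M^{2\nu}$.

The total set-up cost $F_\ell$ of a block of height $\ell$ satisfies

$$F_\ell=rF_{\ell-1}+(r-1)(9r+11)Q_{\ell-1}\le rF_{\ell-1}+rQ_\ell .$$

By induction $F_\ell\le2rQ_\ell$. Thus $F:=F_H\le2r\,18^H\nu$.

The period just before a leaf $g$ has storage cost $1/u_g$, and we call its stock the *stock of the leaf*. We set $h_n=F+\nu$. All other storage costs are zero.

### 3.2 Integer Solutions

Consider $y$ with $\sigma_n(y)=0$. A block is *open* if the room on entering it equals the size of its first slot. It is *closed* if that room is at most seven times the size of the slot following the block. In a closed block no job can be skipped, and all children are closed.

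The *gain* of a block is the set-up cost of its skipped jobs plus the number of its open leaves.

**Proposition 3.1** *In an open block of height $\ell$, every child is open or closed, and the gain is at most $Q_\ell$. On leaving the block, the room equals the size of the next slot.*

**Proof.** This is clear for a leaf, and we use induction on $\ell$.

Suppose that no long job of the slots $o_i$ is skipped. The short jobs of $o_i$ have total size at most $17w_i$, so each drain restores the full room. All children are open, and the gain is at most $(17(r-1)+r)Q=Q_\ell$.

Otherwise let $o_i$ be the first of these slots whose long job is skipped. This leaves room $6w_i+w_{i+1}\le7w_i$ for its short jobs. Nothing can be skipped in $o_{i-1},\dots,o_1$, and children $1,\dots,i-1$ are closed. The types of the short jobs skipped in $o_i$ sum to at most 6, which leaves three cases:

| types skipped | their cost | room left | further closed children |
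|---|---|---|---|
| sum at most 5 | at most $5Q$ | at least $w_i$ | none |
| $\{3,3\}$ or $\{2,2,2\}$ | $6Q$ | $w_{i+1}$ | $i$ |
| $\{4,2\}$ | $7Q$ | $w_{i+2}$ | $i,\ i+1$ |

The remaining children are open, and the final room is $w_{r+1}$. If $j$ further children are closed, the gain is at most

$$\big[17(r-1-i)+(18i-6)+(5+j)+(r-i+1-j)\big]Q=Q_\ell .\qquad∎$$

A closed leaf incurs storage cost at least $1-7/M$. A solution with $\sigma_n>0$ costs at least $F+\nu$. Therefore

$$z\ge F+\nu-Q_H-\delta\nu/2. \tag{1}$$

### 3.3 A Fractional Point

The six short jobs can be partitioned as $\{3,3\},\{2,2,2\},\{4\}$, or as $\{2,3\},\{2,3\},\{4,2\}$. The first partition closes child $i$ twice. The second closes children $i$ and $i+1$ once each. Exchanging them moves expected stock between children without changing $\mathbb Ey$.

**Proposition 3.2** *There are a vector $y^*$ and numbers $\beta^0_g$ with the following property. Let numbers $e_g\in[-\delta,\delta]$ with sum zero be given on the leaves. Then some random $y$ has mean $y^*$, always has $\sigma_n=0$ and gain $Q_H$, and closes each leaf $g$ with probability $\beta^0_g+e_g$.*

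**Proof.** Working up from the leaves, give a block whose children have values $e_1,\dots,e_r$ the value $e$ below, and define $x_i$ for $1\le i<r$:

$$e=\frac{e_1+\dots+e_r}{18r-17},\qquad x_i=18ie-(e_1+\dots+e_i).$$

Then $|e|\le\delta/9$ and $|x_i|\le3r\delta$. The whole instance has value $e=0$.

We generate $y$ from the top down. Suppose a block of positive height is closed with probability $\beta$. When it is open, choose at most one index $i<r$, together with a pattern. For each $i$ the unconditional probabilities are:

| pattern | $\{3,3\}$ | $\{2,2,2\}$ | $\{4\}$ | $\{4,2\}$ | $\{2,3\}$ |
|---|---|---|---|---|---|
| probability | $m+10e-x_i$ | $m+7e-x_i$ | $m+e-x_i$ | $m+x_i$ | $m-18e+2x_i$ |

These are nonnegative because $m=7r\delta$, and they sum to $5m$. So some index is chosen with probability $5m(r-1)<1/H$. It follows inductively that $\beta\le(H-1)/H$, so the choice is possible.

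If no index is chosen, skip all short jobs in $o_{r-1},\dots,o_1$. If $i$ is chosen, skip all short jobs in $o_{r-1},\dots,o_{i+1}$, and then skip the long job and the pattern in $o_i$. Copies of a type are selected uniformly. Each case attains equality in Proposition 3.1, so the gain is $Q_H$.

Child $i$ is closed with probability

$$\beta+5m\max\{0,r-1-i\}+[i<r]\,(3m+17e-x_i)+[i>1]\,(m+x_{i-1}),$$

where square brackets denote indicators. Suppose that $\beta=\beta^0+e$, with $\beta^0$ independent of the leaf values. By the definitions of $e$ and $x_i$, the displayed probability is then $e_i$ plus a number independent of the leaf values. By induction, this form holds for every block.

It remains to check the mean. Each long job is skipped with probability $5m$. A given short job of $o_i$ is skipped as part of a pattern with probability $5m/3+e$, $3m/2+e$ or $2m+e$, for types 2, 3 and 4 respectively. It is also skipped when the block is open and no index $i'\ge i$ is chosen. That has probability $1-\beta^0-e-5m(r-i)$. The sum does not depend on the leaf values. ∎

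**Theorem 3.3** *For this instance and $1\le k\le\nu/2$, we have $z>z^k$ and*

$$z\ge\Big(1+\frac1{140\,r^3H\,18^H}\Big)z^k .$$

**Proof.** Take $y^*$ from Proposition 3.2. Give the stock of leaf $g$ the value $u_g(\beta^0_g-\delta)$. Put $s^*_n=0$, and $s^*_t=\Delta$ elsewhere.

Given $K$ with $|K|\le\nu/2$, set $e_g=-\delta$ on half of the leaves, including all those whose stock is indexed by $K$. Set $e_g=\delta$ on the others. The stock of leaf $g$ is zero when it is open and at most $u_g$ otherwise. So Proposition 3.2 gives a $K$-witness, and $(y^*,s^*)\in P^k$.

The expected gain is $F-fy^*+\nu-\sum_g\beta^0_g=Q_H$. Hence

$$z^k\le F+\nu-Q_H-\delta\nu\le F\le2r\,18^H\nu .$$

By (1), $z-z^k\ge\delta\nu/2$. Substituting $\delta=1/(35r^2H)$ gives the result. ∎

**Corollary** *(i) For large $k$, $\rho_k\ge1+2^{-8\sqrt{\log_2k}}$.*

*(ii) There are no constants $A,c,\gamma>0$ such that $k\ge A\epsilon^{-c}(\log\Delta)^{1-\gamma}$ implies $z\le(1+\epsilon)z^k$ for all $\epsilon\in(0,1)$ and all instances with integer demands and capacities.*

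**Proof.** Take $r=2^H$. Then $\nu=2^{H^2}$, and the excess in Theorem 3.3 is $1/(140H\,144^H)$. For (i), choose $H=\lceil\sqrt{\log_2 2k}\,\rceil$ and note that $144<2^8$. For (ii), let $\epsilon$ be half of the excess. Then $1/\epsilon=\nu^{o(1)}$ and $\log\Delta\le\nu^{1+o(1)}$, so the proposed bound is below $\nu/2$ for large $H$. ∎

## 4 Upper Bounds

We now turn a point of $P^k$ into an integer solution of nearly the same cost. The symbols introduced in Section 3 are released.

### 4.1 Discarding Unlikely Stocks

The first lemma allows us to ignore a different unlikely event in each period, with a loss that does not grow with the horizon.

**Lemma 4.1** *Let $y$ be a random set-up vector on $(p,q]$, with stocks $\sigma_t$ starting from zero at $p$. Let $A_t$ be events of probability at least $1-\theta>0$. Then some fixed set-up vector, started from zero, has cost at most*

$$\frac1{1-\theta}\sum_{t\in(p,q]}\big(f_t\,\mathbb Ey_t+h_t\,\mathbb E[\sigma_t;A_t]\big).$$

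*If $\sigma_q=0$ always, this vector can be chosen with final stock zero.*

**Proof.** For $X\ge0$, let $T(X)$ be the minimum of $\mathbb E[X;A]$ over events of probability $1-\theta$. It equals the integral of the quantile function of $X$ over $[0,1-\theta]$. So $T$ is monotone, and $T(X+Y)\le T(X)+\mathbb EY$ for $Y\ge0$. Also $T$ is additive on nondecreasing functions of a single random variable.

Let $\Phi_t(x)$ be the least cost of $(t,q]$ when the stock at $t$ is $x$. It is nondecreasing in $x$, and $\Phi_{t-1}(\sigma_{t-1})\le f_ty_t+h_t\sigma_t+\Phi_t(\sigma_t)$. Hence

$$T(\Phi_{t-1}(\sigma_{t-1}))\le f_t\,\mathbb Ey_t+h_tT(\sigma_t)+T(\Phi_t(\sigma_t)).$$

Summing over $t$ bounds $(1-\theta)\Phi_p(0)$ as required. For the last statement, let $h_q\to\infty$. ∎

### 4.2 Intervals without a Reset

Fix $k\ge1$, $0<\eta\le1/2$ and $0<\epsilon\le\eta/10$. Put

$$\delta=\epsilon^2,\qquad C=\epsilon^{-3},\qquad M=\epsilon^{-8}.$$

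Constants in $O(\cdot)$ are absolute. Let $(y^*,s^*)\in P^{k'}$, where $k'>k$ will be large enough for all witnesses used below to exist. Write

$$c(J)=\sum_{t\in J}(f_ty^*_t+h_ts^*_t).$$

Raise every $y^*_j>1-\epsilon$ to one. This multiplies $c(N)$ by at most $1/(1-\epsilon)$. After an arbitrarily small perturbation we may also assume that $s^*>0$ and $h>0$.

An interval $J$ *has a reset* if there are a nonempty interval $(p,v]\subseteq J$, a set $S\subseteq(p,v]$ with $f(S)\le Cc(J)$, and a set $K\subseteq N$ with $|K|\le k+1$, such that the following holds. For every $K$-witness $y$, with probability at least $1-\eta$, the set-ups $S$ take the stock $\sigma_p(y)$ at $p$ to zero at $v$.

Let $I=(p_0,q_0]$ be a nonempty interval without a reset. Let $D=\{j\in I:y^*_j\ge1/C\}$ and $R=I\setminus D$. For $p_0\le t\le q_0$ define

$$G_t=\sum_{j\in D,\,j\le t}a_j-\sum_{j\in(p_0,t]}d_j,\qquad \tau_t=\max_{p_0\le v\le q_0}G_v-G_t,$$

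$$Z_t=\sum_{j\in D,\,j\le t}a_j(1-y_j),\qquad V_t=\sum_{j\in R,\,j\le t}a_jy_j,\qquad W_t=\sigma_t+V_t .$$

Observation 1 gives

$$\sigma_t+Z_{t'}-Z_t\le\tau_t-\tau_{t'}+W_{t'}\qquad\text{for } t\le t'. \tag{2}$$

**Lemma 4.2** *For each $t\in I$ we have $\tau_t\le s^*_t/\eta$. Moreover, there is an event $E_t$, determined by $y$, such that every $\{t\}$-witness satisfies $\Pr(E_t)\ge1-\delta$ and $\mathbb E[W_t;E_t]\le(1+\delta)s^*_t$.*

The proof is in Appendix 1. Let $t^*$ minimize $s^*_t$ over $I$, and write $u^*=s^*_{t^*}$, $W=W_{t^*}$ and $E^*=E_{t^*}$. For a $\{t^*\}$-witness,

$$\sigma_t\le\tau_t+W\quad\text{for } p_0\le t\le t^*,\qquad \mathbb E[W;E^*]\le2u^*. \tag{3}$$

We divide $I$ into *stages*. Put $b_0=p_0$. As long as $\tau_{b_i}>Mu^*/\eta$, let $b_{i+1}$ be the first $t>b_i$ with $\tau_t\le\tau_{b_i}/M$, and make $(b_i,b_{i+1}]$ a stage. Since $\tau_{t^*}\le u^*/\eta$, this period exists and $b_{i+1}\le t^*$. The rest of $I$, possibly empty, is the *final stage*.

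**Observation 3** *We have $\tau_t\ge\tau_{b_i}$ for $p_0\le t\le b_i$. In every stage $(b,b']$, including the final one, $s^*_t\ge\eta\tau_b/M$ for $b<t<b'$.*

Say that $K$ *controls* $t$ if, for each $K$-witness, some event $A$ has $\Pr(A)\ge1-\delta$ and $\mathbb E[\sigma_t;A]\le(1+4\epsilon)s^*_t$. The next lemma is proved in Appendix 2.

**Lemma 4.3** *For each stage, some set of at most $\epsilon^{-24}$ periods controls all of its periods.*

The number of stages is not bounded in terms of $\epsilon$, so we also need to treat many of them at once. A *group* is a union $J=(p,q]$ of consecutive non-final stages. Let $\mu(J)$ be the largest value of $c$ on a stage of $J$.

Call $y$ *stuck on $J$* if $\sigma_p(y)>\tau_p-\tau_q$. If $y$ is not stuck, Observations 1 and 3 show that the set-ups $D\cap J$ take $\sigma_p(y)$ to zero at $q$. By (2) their stocks are at most $\tau_t$, so their total cost is at most $Cc(J)$.

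Since $I$ has no reset, there are witnesses that are stuck with probability above $\eta$. Stuck outcomes all have nearly the same stocks. Removing them leaves a point of $P^k$ for a smaller instance, to which any known bound on $\rho_k$ applies. Appendix 3 makes this precise and proves the following.

**Lemma 4.4** *Suppose that $\rho_k\le\rho\le1/(3\epsilon)$, and put*

$$\rho'=\max\Big\{\frac{\rho}{1+(\rho-1)\eta/2},\ \frac1{1-\eta}\Big\}.$$

*For each group $J=(p,q]$ there are sets $D_1,S_J\subseteq D\cap J$, a set $K_J$ with $|K_J|\le k+1$, and numbers $\beta_0,\hat c,x\ge0$ such that:*

1. *Every $K_J$-witness is stuck on $J$ with probability at most $\beta_0$.*
2. *The set-ups $S_J$ take stock zero at $p$ to zero at $q$, at total cost at most $\hat c+\epsilon c(J)+2C\mu(J)$.*
3. *$f(D_1)+\sum_{t\in J}h_t\tau_t\le\hat c+x+C\mu(J)$, and $2u^*h(J)\le\epsilon c(J)+2\mu(J)$.*
4. *$\hat c+\frac1{1-\eta}\big(\beta_0x+\sum_{j\in J\setminus D_1}f_jy^*_j\big)\le(1+7\epsilon)\rho'c(J)$.*

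### 4.3 Assembling a Solution

Cut $N$ from left to right into *units*, ending a unit as soon as it has a reset. Only the last unit may have none. Each unit is a possibly empty interval without a reset, followed by one period.

Let $L=\lceil\epsilon^{-4}\rceil$. As in the shifting technique [1], declare every $L$-th unit with a reset *special*, choosing the offset so that the special units have total cost at most $c(N)/L$. Fix a reset $((p,v],S,K)$ in each special unit. The periods $v$ cut $N$ into *windows*, each of which meets at most $L+1$ units.

The *basic set* of a window contains the set $K$ of the reset that ends it. For each unit that the window meets, it also contains the last period, the period $t^*$, and the set of Lemma 4.3 for the final stage. Its size is $O(k+\epsilon^{-28})$.

Let $y$ be a witness for a set containing the basic set. Let $\Omega$ be the event that $S$ takes $\sigma_p(y)$ to zero at $v$, so that $\Pr(\Omega)\ge1-\eta$. If no reset ends the window, take $S=\emptyset$ and let $\Omega$ be the sure event.

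Let $y^\sharp$ be $y$ with the set-ups $S$ added, started from stock zero at the beginning of the window. Its stocks are at most $\sigma_t(y)$, and on $\Omega$ its stock at $v$ is zero. Apply Lemma 4.1, with $\theta=2\delta$, to $y^\sharp$ conditioned on $\Omega$. The vectors obtained for the different windows join into a solution of the whole problem.

Conditioning multiplies the expectation of a nonnegative variable by at most $1/(1-\eta)\le2$. The cost of the solution is therefore bounded as follows.

- A controlled period $t$ contributes at most $(1+O(\epsilon))\,c(\{t\})/(1-\eta)$.
- Any other period contributes $O(C)\,c(\{t\})$, by (3) and Lemma 4.2.
- In particular, the special units and their sets $S$ together contribute $O(C/L)c(N)=O(\epsilon)c(N)$.

Taking $k=1$, $\eta=1/2$, $\epsilon=1/20$ and only the basic sets, we obtain:

**Observation 4** *There is a constant $k_0$ with $\rho_{k_0}<\infty$.*

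**Theorem 4.5** *There is a constant $A$ such that, for integer demands and capacities with $\Delta\ge2$ and for $0<\epsilon<1$, we have $z\le(1+\epsilon)z^k$ whenever $k\ge A\epsilon^{-28}\log\Delta$.*

**Proof.** We may assume that $\epsilon\le1/20$ and $s^*_t\le\Delta$. Define resets with parameter $k=1$ and $\eta=10\epsilon$. The numbers $\tau_t$ are integers, and $\tau_{b_1}\le\Delta/\eta$. Each non-final stage divides $\tau$ by at least $M$, so a unit has $O(\log\Delta)$ stages.

By Lemma 4.3, a set of $O(\epsilon^{-28}\log\Delta)$ periods controls a whole window. The solution then costs $(1+O(\epsilon))c(N)$, and we rescale $\epsilon$. ∎

By part (ii) of the Corollary, the exponent of $\log\Delta$ cannot be reduced, whatever constant replaces 28.

**Theorem 4.6** *As $k\to\infty$, $\rho_k\le1+O((\log k)^{-1/11})$.*

**Proof.** We first show that

$$\rho_k\le\rho\le\frac1{3\epsilon}\quad\text{implies}\quad\rho_{k'}\le(1+O(\epsilon))\rho'\quad\text{for some } k'\le k\,\epsilon^{-O(\epsilon^{-4})}. \tag{4}$$

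*Choice of groups.* Consider the interval $I$ of a unit that is not special. Put $\Lambda=c(I)$ and $\alpha=\epsilon^4$. For some $\omega=\alpha^{2i}\Lambda$ with $1\le i\le\lceil1/\alpha\rceil$, the stages with cost in $(\alpha^2\omega,\omega]$ have total cost at most $\alpha\Lambda$.

Call a stage *heavy* if it is final or costs more than $\omega$. The other stages form at most $2\Lambda/\omega$ maximal runs. Cut each run into groups from left to right, ending a group as soon as its cost reaches $\alpha\omega$. There are at most $3\Lambda/(\alpha\omega)$ groups, and each has $c(J)\le\alpha\omega+\mu(J)$. Hence

$$\sum_J\mu(J)\le4\alpha\Lambda,\qquad \sum_{\text{runs}}\ \max_{J\text{ in the run}}c(J)\le6\alpha\Lambda. \tag{5}$$

Add to the basic set of the window the sets of Lemma 4.3 for the heavy stages, and the sets $K_J$ for the groups. The total size is at most $k\,\epsilon^{-O(\epsilon^{-4})}$. Let $y$ be a witness for this set.

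*Modification on a run.* We change $y^\sharp$ as follows.

- Keep $y$ on the groups before the first one on which $y$ is not stuck.
- On that group $J$, use $D\cap J$.
- On each later group $J$ of the run, use $S_J$.

At the end of the run the stock is still at most $\sigma_t(y)$. So the earlier estimates remain valid outside the runs.

*Cost.* In the groups, take $E^*$ as the event $A_t$ of Lemma 4.1. The groups that use $D\cap J$ cost at most $6C\alpha\Lambda=6\epsilon\Lambda$ in total, by (5). On any other group, (3) and parts 2 and 3 of Lemma 4.4 bound the cost counted by

$$\hat c+x\,\mathbf 1_{\{y\text{ stuck on }J\}}+\sum_{j\in J\setminus D_1}f_jy_j+h(J)\,W\,\mathbf 1_{E^*}+\epsilon c(J)+2C\mu(J).$$

By parts 1, 3 and 4, the expectation of this given $\Omega$ is at most $(1+O(\epsilon))\rho'c(J)+O(C)\mu(J)$. By (5), the last terms sum to $O(\epsilon)\Lambda$. All other periods of the unit are controlled, and $1/(1-\eta)\le\rho'$. This proves (4).

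*Iteration.* Given $\gamma\in(0,1]$, take $\eta=\gamma/4$, and let $\epsilon$ be a sufficiently small constant times $\gamma^2$. If $\rho\ge1+\gamma$, then $\rho'\le(1-\gamma^2/9)\rho$. So (4) replaces the bound $\rho$ by $(1-\gamma^2/10)\rho$.

Starting from Observation 4, we reach $1+\gamma$ after $O(\gamma^{-2})$ steps. At that point $\log k=O(\gamma^{-10}\log(2/\gamma))=O(\gamma^{-11})$. ∎

## 5 Conclusions

With Wagner-Whitin costs, convexifying $k$ dynamic knapsack sets at a time gives bounds that converge to the optimal value uniformly over all instances. The least $k$ that guarantees a factor $1+\epsilon$ lies between $\exp(\Omega(\log^2(1/\epsilon)))$ and $\exp(O(\epsilon^{-11}))$. We have not closed the gap between these two estimates.

The results concern the strength of the inequalities and give no efficient separation routine. Optimizing over $P^1$ already includes the knapsack problem. The instances of Section 3 use very large numbers, and Theorem 4.5 shows that superpolynomial growth of $k$ cannot occur on integer data without them. The exact value of $\rho_1$, and the corresponding questions for arbitrary production costs, are not settled here.

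## Appendix 1.

**Proof of Lemma 4.2.** We truncate capacities as in the knapsack cover inequalities [3]. Let

$$\psi(u)=\sum_{j\in R,\,j\le t}y^*_j\min\{a_j,u\},\qquad u_0=4s^*_t/\eta .$$

**Claim.** $\psi(u_0)\le2u_0/C$.

Suppose not. As $\psi$ is continuous and bounded, $\psi(u)=2u/C$ for some $u>u_0$. Then $Cy^*$ is feasible for

$$\min\Big\{\sum_j f_jx_j:\ \sum_j\min\{a_j,u\}x_j\ge2u,\ 0\le x\le1\Big\},$$

where $j$ ranges over $R\cap(p_0,t]$. An optimal vertex has at most one fractional entry. Rounding it down gives a set of capacity at least $u$. Adding $D\cap(p_0,t]$ gives a set $S$ with $f(S)\le Cc(I)$.

Let $\Theta$ be the largest of the partial sums $g_v$ of Observation 1 for $S$, over $p_0\le v\le t$. Then $\Theta\ge G_t+u$. If $\Theta>0$, the set $S$ takes every stock up to $\Theta$ at $p_0$ to zero at a maximizing $v$. Since $I$ has no reset, some $\{t\}$-witness has $\Pr(\sigma_{p_0}\ge\Theta)>\eta$. This is also true, trivially, if $\Theta=0$.

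By (2), $W_t\ge\sigma_{p_0}-G_t$, so $\Pr(W_t\ge u)>\eta$. But Markov's inequality gives

$$\Pr(\sigma_t\ge u/2)\le\frac{2s^*_t}u\le\frac\eta2,\qquad \Pr(V_t\ge u/2)\le\frac{2\psi(u)}u=\frac4C\le\frac\eta2 .$$

This contradiction proves the Claim.

Let $E_t$ be the event that no $j\in R\cap(p_0,t]$ with $a_j>u_0$ is set up. By the Claim, $\Pr(E_t)\ge1-2/C\ge1-\delta$ and $\mathbb E[V_t;E_t]\le2u_0/C\le\delta s^*_t$. This gives the second statement of the lemma.

For the first, choose $v$ with $\tau_v=0$. There are two cases.

**Case 1.** $v\le t$. By (2), $W_t\ge\tau_t$. So $(1-\delta)\tau_t\le(1+\delta)s^*_t$, and $\tau_t\le2s^*_t\le s^*_t/\eta$.

**Case 2.** $v>t$. The set $D\cap(t,v]$ takes every stock up to $\tau_t$ at $t$ to zero at $v$. As $I$ has no reset, some $\{t\}$-witness has $\Pr(\sigma_t>\tau_t)>\eta$. Hence $s^*_t\ge\eta\tau_t$. ∎

## Appendix 2.

**Proof of Lemma 4.3.** Let the stage be $(b,b']$, and let $u=\tau_b$. Put $b'$ in $K$. Call a period with $b<t<b'$ *low* if $s^*_t\le u/\epsilon$, and *high* otherwise.

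*Low periods.* The points $(s^*_t,\tau_t)$ lie in $[0,u/(\epsilon\eta)]^2$. Cover this square by at most $\epsilon^{-24}-2$ cells of side $\epsilon\eta u/M$. By Observation 3, the side is at most $\epsilon s^*_t$. Put the last low period $t'$ of each cell in $K$.

For $t$ in the same cell, (2) gives $\sigma_t\le\tau_t-\tau_{t'}+W_{t'}$. Hence

$$\mathbb E[\sigma_t;E_{t'}]\le\epsilon s^*_t+(1+\delta)(1+\epsilon)s^*_t\le(1+4\epsilon)s^*_t .$$

*High periods.* Put $Y_t=\tau_t+Z_t-Z_b$. Its mean $m_t$ is the same for all witnesses. Observation 1 and (2) give

$$\sigma_t\le\sigma_b+Y_t\le u+W_t .$$

Let $t'$ minimize $\kappa_t=(1+2\epsilon)s^*_t-(1-\epsilon)m_t$ over the high periods, and put $t'$ in $K$.

Each $1-y^*_j$ is zero or at least $\epsilon$, and $\delta=\epsilon^2$. So $\mathbb E[1-y_j;E_{t'}]\ge(1-\epsilon)(1-y^*_j)$, and therefore $\mathbb E[Y_{t'};E_{t'}]\ge(1-\epsilon)m_{t'}$. The right-hand inequality above now gives $0\le\mathbb E[\sigma_b;E_{t'}]\le\kappa_{t'}$.

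For every high $t$ it follows that $\kappa_t\ge0$, so $m_t\le2s^*_t$. The left-hand inequality then gives

$$\mathbb E[\sigma_t;E_{t'}]\le\kappa_t+m_t=(1+2\epsilon)s^*_t+\epsilon m_t\le(1+4\epsilon)s^*_t .\qquad∎$$

## Appendix 3.

**Proof of Lemma 4.4.** Let $(b,q]$ be the last stage of $J$, and put $\xi=\tau_b/M$. The definition of the stages gives $\tau_q\le\xi$ and $2u^*\le\xi$. For $t\in(p,b]$ we have $s^*_t\ge\eta\tau_b$, so $5\xi\le\epsilon s^*_t$. Together with $u^*\le s^*_t$ on $(b,q]$, this proves the second inequality of part 3.

Choose $K_J$ with $|K_J|\le k+1$ to minimize the largest probability with which a $K_J$-witness is stuck on $J$. Let $\beta_0$ be this minimum. Then part 1 holds, and $\beta_0>\eta$ because $I$ has no reset. Put

$$\beta=\beta_0-2\delta\ge\eta/2,\qquad \lambda=1-\beta-\delta\ge\delta,\qquad D_1=\{j\in J:y^*_j>\beta\}.$$

The *reduced instance* has the periods $J$, the same demands, and capacities $a_j$ on $D_1$ and zero elsewhere. Define

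$$y'_j=\min\Big\{1,\frac{\max\{0,y^*_j-\beta\}}\lambda\Big\},\qquad s'_t=\frac{s^*_t-\beta\tau_t+5\xi}\lambda\quad(t<q),\qquad s'_q=\frac{5\xi}\lambda .$$

**Claim.** $(y',s')$ lies in $P^k$ for the reduced instance.

Let $K\subseteq J$ with $|K|\le k$. Some $(K\cup\{t^*\})$-witness $y$ is stuck with probability at least $\beta_0$. Choose disjoint events $A,A'\subseteq E^*$ of probabilities $\beta$ and $\lambda$, with $y$ stuck on $A$.

On $A$ we have $\sigma_p>\tau_p-\xi$. Applying (2) to $(p,t)$ and to $(p,t^*)$ gives, on $A$,

$$\sigma_t\ge\tau_t-\xi-W\quad\text{for } t\in J,\qquad Z_q-Z_p\le\xi+W .$$

Since $\mathbb E[W;E^*]\le\xi$, it follows that

$$\mathbb E[\sigma_t;A']\le s^*_t-\beta\tau_t+2\xi\quad\text{for } t\in K,\qquad \mathbb E[Z_q-Z_p;A]\le2\xi .$$

By (3), also $\mathbb E[\sigma_q;A']\le2\xi$.

For $j\in D\cap J$ we have $\mathbb E[y_j;A']\le\lambda y'_j+\mathbb E[1-y_j;A]$. For the other periods, $\sum_{j\in R\cap J}a_j\mathbb E[y_j;A']\le\xi$. So we can cancel set-ups at random on $A'$ until $\mathbb E[y_j;A']\le\lambda y'_j$ for all $j\in J$, losing expected capacity at most $3\xi$. By Observation 1, each $\mathbb E[\sigma_t;A']$ rises by at most $3\xi$, and starting from zero at $p$ only lowers the stocks. Conditioning on $A'$ and using Observation 2 proves the Claim.

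*Rounding the reduced instance.* Give it the set-up costs $f$. Give it storage costs $h_t$ on $(p,b]$, $\epsilon c(J)/\xi$ at $q$, and zero elsewhere. Put

$$c_1=\sum_{j\in D_1}f_jy^*_j+\sum_{t\in(p,b]}h_ts^*_t,\qquad c_2=f(D_1)+\sum_{t\in(p,b]}h_t\tau_t .$$

As $\rho_k\le\rho$, some $\hat S\subseteq D_1$ has cost at most

$$\frac\rho\lambda\big(c_1-\beta c_2+6\epsilon c(J)\big). \tag{6}$$

In particular, its stock at $q$ is at most $U=2\rho\epsilon^{-3}\xi$. Since $\rho\le1/(3\epsilon)$, we have $U\le\epsilon^4(M-1)\xi$.

*Removing the final stock.* Return to the original capacities and add $D\cap(b,q]$ to $\hat S$. The stock at $q$ is now the largest of the terms

$$Z_q-Z_t-(\tau_t-\tau_q),\qquad p\le t\le q,$$

where $Z$ is evaluated at these set-ups. Each term is at most $U$, and those with $t\ge b$ are nonpositive.

If some term is positive, consider the last such $t$. Since $t<b$, the periods of $D\cap(t,q]$ without a set-up have total capacity above $\tau_t-\tau_q\ge(M-1)\xi$. Add those of positive capacity, in increasing order of $f_j/a_j$, until their capacity reaches $U$. All terms are then nonpositive. All the added periods but the last together cost at most $\epsilon^4f(D\cap J)\le\epsilon c(J)$, and the last costs at most $C\mu(J)$.

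Call the resulting set $S_J$. Its final stock is zero, so by (2) its stocks $\tilde\sigma_t$ are at most $\tau_t$. Define

$$\hat c=f(\hat S)+\sum_{t\in(p,b]}h_t\tilde\sigma_t,\qquad x=c_2-\hat c\ge0 .$$

On the last stage, $f(D\cap(b,q])+\sum_{t\in(b,q]}h_t\tau_t\le C\mu(J)$. This gives part 2 and the first inequality of part 3.

*Part 4.* The number $\hat c$ is at most (6), so $\lambda\hat c+\rho\beta(\hat c+x)\le\rho(c_1+6\epsilon c(J))$. Also $c_2\le2c(J)/\eta$, which gives $\delta\hat c+2\rho\delta x\le\rho\epsilon c(J)$. Substituting for $\lambda$ and $\beta$,

$$\big(1+(\rho-1)\eta/2\big)\hat c+\rho\beta_0x\le\rho\big(c_1+7\epsilon c(J)\big).$$

Multiplying by $\rho'/\rho$ yields $\hat c+\rho'\beta_0x\le\rho'(c_1+7\epsilon c(J))$. Part 4 follows because $1/(1-\eta)\le\rho'$ and $c_1+\sum_{j\in J\setminus D_1}f_jy^*_j\le c(J)$. ∎
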